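# The Limit of Stable Recovery in Multi-Layer Networks with Matrix-Valued Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the matrix-valued input of a random multi-layer network can be if it is to be recovered with error proportional to the output noise. For any fixed depth and number $d$ of columns, and for Lipschitz row-wise activations, the threshold is a minimum cut taken over chains of subspaces of $\mathbb R^d$. Beyond this threshold no estimator is stable, whatever the singular values of the weights. Below it, the ML-Mat-VAMP algorithm of Pandit et al. reaches the noise level geometrically fast, given either an accurate hint, or arbitrarily weak symmetry breaking and a suitable first-layer spectrum. Thus the recovery region of that algorithm can be extended up to the cut and no further. For $d=1$ the cut is the narrowest active layer. Already for $d=2$ it can be a sum over all layers, can grow with depth, and can lie far below any layer-by-layer count.

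## I. Introduction

Take a network with an even number $L$ of layers,

$$
\begin{aligned}
\mathbf Z_\ell&=\mathbf W_\ell\mathbf Z_{\ell-1}+\mathbf B_\ell, &&\ell=1,3,\dots,L-1,\\
\mathbf Z_\ell&=\phi_\ell(\mathbf Z_{\ell-1}), &&\ell=2,4,\dots,L,\\
\mathbf Y&=\mathbf Z_L+\sigma\boldsymbol\Xi .
\end{aligned}\tag{1}
$$

Here $\mathbf Z_\ell\in\mathbb R^{n_\ell\times d}$ for $\ell<L$, the activations act on rows, and $\mathbf Z_0$ and $\boldsymbol\Xi$ have i.i.d. standard Gaussian entries. The last activation may have any fixed output dimension. It may also depend on a hidden label $\xi$ that takes finitely many values and is i.i.d. across rows. The weights are rotationally invariant, and the weights and biases are known. We let $N\to\infty$ with $n_\ell/N\to\beta_\ell\in(0,\infty)$ and $d$ fixed.

Pandit et al. [1], building on [2], [3], introduced Multi-Layer Matrix VAMP (ML-Mat-VAMP) for such networks. They described its error by a matrix recursion, the state evolution (SE). The SE evaluates one algorithm on one network. It does not say how much could be gained from other singular values or from another algorithm. We answer this for *stable recovery* in the sense of [4], meaning a limiting squared error per row of order $\sigma^2$ as $\sigma\to0$.

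Let $T_\ell$ be the limiting second moment of a row of $\mathbf Z_\ell$. For even $\ell$, let $J_\ell$ be the Jacobian of $\phi_\ell$ at a $\mathcal N(0,T_{\ell-1})$ point, with a random label if $\ell=L$. For odd $\ell$, let $J_\ell=S_\ell I$, where $S_\ell$ has the limiting law of the singular values of $\mathbf W_\ell$, padded with zeros to length $n_{\ell-1}$. A *chain* $U$ is a list of subspaces $U_1,\dots,U_{L-1}$ of $\mathbb R^d$, not necessarily nested, together with $U_L=0$. Define

$$
c_\ell(U)=\beta_{\ell-1}\,\mathbb E\dim\frac{J_\ell U_{\ell-1}+U_\ell}{U_\ell},
\qquad
\beta^*=\inf_{U:\,U_1\ne0}\ \frac{1}{\dim U_1}\sum_{\ell=2}^Lc_\ell(U).\tag{2}
$$

Our result is that $\beta^*$ is the threshold for $\beta_0$. Subspaces appear because the weights multiply from the left. A perturbation whose rows lie in a subspace keeps this property under every weight matrix. Only the activations can move it out, and $c_\ell$ counts the constraints needed to confine it to the chain.

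The closest work is that of Ma, Xu and Maleki [5], who treat $d=1$, $L=2$. They prove an information-dimension bound and show that expectation propagation approaches it when the spectrum is spiky enough. We take the idea of a spiky spectrum from them. Their noise enters before the activation, and their noiseless converse assumes a Lipschitz decoder. They leave output noise and general decoders open. We treat the former, and also the latter for Gaussian inputs and piecewise affine activations.

For $d=1$ and deep linear or ReLU networks with Gaussian weights, Aubin et al. [6] obtain recovery thresholds by counting equations in each layer. Matzberger and Prochno [7] study how depth amplifies noise for a single input. For $d>1$, the works [8], [9], [10] analyze one weight layer and study its optimal error, weak recovery and specialization. We know of no earlier threshold for stable recovery in the general model (1).

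For $L=2$, (2) has the form of the Brascamp–Lieb dimension condition [11]. Our achievability proof follows a principle from quiver stability and operator scaling [12], [13]: if no suitable positive definite scaling exists, a degenerate limit exposes a violating subspace. The new step is an exact flow identity which shows that the SE of ML-Mat-VAMP obeys this principle.

*Notation.* Individual rows are written as column vectors. Matrix norms are Frobenius norms, and $a\perp b$ means $\mathbb E\,ab^{\mathsf T}=0$. The rows of a matrix *converge* if their empirical law converges in Wasserstein-2 distance, in probability. Positive constants $c,C$ do not depend on $N$, $\sigma$ or the iteration number.

## II. Example Applications

The following three applications from [1] have $L=2$ and no bias, so $T_1$ is a multiple of $I$. With $\alpha=\beta_1/\beta_0$ samples per feature, the condition $\beta_0<\beta^*$ reads

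$$
\alpha>\alpha^*:=\sup_{U\neq0}\frac{\dim U}{\mathbb E\dim(J_2U)} .
$$

### A. Mixed Regression

Let $\phi_2(z,\xi)=z_\xi$ with $\mathbb P(\xi=j)=\pi_j>0$. Then $\mathbb E\dim(J_2U)$ is the sum of $\pi_j$ over the coordinates that do not vanish on $U$. There are at least $\dim U$ of these, and the worst case is the axis of the rarest component. Hence $\alpha^*=1/\min_j\pi_j$.

### B. Sketched Clustering

Let $\phi_2(z)=\sum_ja_je^{\mathrm iz_j}\in\mathbb C\cong\mathbb R^2$ with all $a_j>0$. For $u\ne0$ we have $J_2u\neq0$ almost surely. For linearly independent $u,u'$,

$$
\det(J_2u,J_2u')=\sum_{j<k}a_ja_k(u_ju_k'-u_ku_j')\sin(z_k-z_j)
$$

is a nonzero analytic function. So $\dim(J_2U)=\min(2,\dim U)$ almost surely, and $\alpha^*=\max(1,d/2)$.

### C. Learning a Two-Layer Network

Let $\phi_2(z)=\sum_ja_j\varphi(z_j)$ with all $a_j\neq0$. For the sigmoid, analyticity gives $J_2u\ne0$ almost surely for each $u\neq0$, so $\alpha^*=d$.

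For the ReLU, the entries of $J_2$ are the $a_j$ times independent fair bits. If $\dim U=p$, the equation $J_2U=0$ determines $p$ of the bits from the others, so it has probability at most $2^{-p}$. Equality holds for $U=\mathbb R^d$. Hence $\alpha^*=d/(1-2^{-d})$.

## III. The MMSE Form of ML-Mat-VAMP

Write $\mathbf W_\ell=\mathbf V_\ell\operatorname{diag}(\mathbf s_\ell)\mathbf V_{\ell-1}$, and express the input and output of each linear layer in its singular bases. Each layer then maps an input row $x$ to an output row $z=\psi(x)$, where $\psi(x)=sx+b$ or $\psi=\phi_\ell$. Rows present on only one side of a linear layer have $s=0$. The input of layer $\ell+1$ is $\mathbf V_\ell$ times the output of layer $\ell$.

We allow the estimator a *hint* $\boldsymbol\mu$ with i.i.d. $\mathcal N(0,1-v)$ entries, such that $\mathbf Z_0-\boldsymbol\mu$ is independent of $\boldsymbol\mu$ with i.i.d. $\mathcal N(0,v)$ entries. Here $0<v\le1$, and $v=1$ means no hint.

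Each row of layer $\ell$ receives a forward message $r$ and a backward message $h$. In the notation of [1], $h$ is the backward message multiplied by its precision. The belief on $(x,\xi)$ is proportional to

$$
p(\xi)\exp\Big(-\tfrac12(x-r)^{\mathsf T}\Gamma^+_{\ell-1}(x-r)+h^{\mathsf T}z-\tfrac12z^{\mathsf T}\Gamma^-_\ell z\Big).\tag{3}
$$

Let $\hat x,\hat z$ be the means under (3). Let $M^-_\ell$ be the covariance of $x$ averaged over the input rows, and $M^+_\ell$ that of $z$ averaged over the output rows. The forward and backward updates are

$$
\begin{aligned}
\Gamma^+_\ell&=(M^+_\ell)^{-1}-\Gamma^-_\ell, & r^{\rm o}&=(\Gamma^+_\ell)^{-1}\big((M^+_\ell)^{-1}\hat z-h\big),\\
\Gamma^-_{\ell-1}&=(M^-_\ell)^{-1}-\Gamma^+_{\ell-1}, & h^{\rm o}&=(M^-_\ell)^{-1}\hat x-\Gamma^+_{\ell-1}r .
\end{aligned}\tag{4}
$$

The matrices with rows $r^{\rm o}$ and $h^{\rm o}$ are multiplied by $\mathbf V_\ell$ and $\mathbf V_{\ell-1}^{\mathsf T}$ respectively, and passed on. Layer 1 always receives $\mathbf V_0\boldsymbol\mu$ with $\Gamma_0^+=I/v$. Layer $L$ always receives $\mathbf Y/\sigma^2$ with $\Gamma^-_L=I/\sigma^2$. All other backward messages and precisions start at zero.

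Iteration $k\ge0$ runs forward through layers $1,\dots,L-1$, giving $\Gamma^+_{k,\ell}$. It then runs backward through layers $L,\dots,2$, giving $\Gamma^-_{k+1,\ell-1}$. After $k$ iterations, the estimate $\widehat{\mathbf Z}^{k}$ of $\mathbf Z_0$ is $\mathbf V_0^{\mathsf T}$ times the matrix of means $\hat x$ in layer 1.

## IV. The Threshold in the Large System Limit

### A. Assumptions

1. *Weights.* The $\mathbf V_\ell$ are independent and Haar distributed. The singular values are deterministic and uniformly bounded, and their padded empirical law converges to that of $S_\ell$. Also $\operatorname{rank}\mathbf W_\ell/n_{\ell-1}\to\mathbb P(S_\ell>0)>0$.
2. *Activations.* Each $\phi_\ell$ is Lipschitz. For $\ell<L$, its image lies in no affine hyperplane.
3. *Biases.* The rows of $\mathbf B_\ell$ are i.i.d. $\mathcal N(0,\Omega_\ell)$, where $\Omega_\ell\succeq0$ may be zero. The weights, biases, labels, noise and the pair $(\mathbf Z_0,\boldsymbol\mu)$ are independent.

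Then $T_0=I$, and for $\ell<L$,

$$
T_\ell=\tfrac{\beta_{\ell-1}}{\beta_\ell}\,\mathbb E S_\ell^2\;T_{\ell-1}+\Omega_\ell\ \ (\ell\text{ odd}),\qquad
T_\ell=\mathbb E\,\phi_\ell(x)\phi_\ell(x)^{\mathsf T},\ x\sim\mathcal N(0,T_{\ell-1})\ \ (\ell\text{ even}).
$$

All these matrices are positive definite. The threshold $\beta^*$ depends on $\beta_0$ and $S_1$ only through the *energy* $\tau=(\beta_0/\beta_1)\mathbb ES_1^2$, which we hold fixed.

### B. Main Results

Let $\operatorname{mmse}(\sigma)$ be the limit inferior, as $N\to\infty$, of the smallest value of $n_0^{-1}\mathbb E\|\widehat{\mathbf Z}-\mathbf Z_0\|^2$ over all estimators.

**Theorem 1 (Lower bound).** *Let $\beta_0>\beta^*$. For all singular value laws and all $v\in(0,1]$:*

*(a) $\operatorname{mmse}(\sigma)/\sigma^2\to\infty$ as $\sigma\to0$.*

*(b) If the activations have Lipschitz Jacobians, then $\operatorname{mmse}(\sigma)\ge c\sigma$ for $\sigma\le1$.*

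*(c) If the activations are piecewise affine with finitely many polyhedral pieces, then $\operatorname{mmse}(0)>0$.*

*The same holds if the first $\lceil\epsilon n_0\rceil$ rows of $\mathbf Z_0$ are revealed, provided $(1-\epsilon)\beta_0>\beta^*$.*

**Theorem 2 (Attainment).** *Let $\beta_0<\beta^*$. In each case below, for all $k\geq0$ and $\sigma\in(0,1]$, ML-Mat-VAMP satisfies*

$$
\lim_{N\to\infty}\frac1{n_0}\|\widehat{\mathbf Z}^k-\mathbf Z_0\|^2\le C(\sigma^2+e^{-ck}),\tag{5}
$$

*where the limit exists in probability.*

*(a) The law of $S_1$ is arbitrary with $\mathbb ES_1^{-2}<\infty$, and $v\le v_0$. The constant $v_0\in(0,1)$ does not depend on this law or on $\sigma$.*

*(b) Either $v<1$ or $\Omega_1\succ0$, and $S_1$ has a suitable law on two positive values, with the prescribed energy $\tau$. This law does not depend on $\sigma$.*

*In both cases the spectra of the other layers are arbitrary.*

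In (b) the hint or bias may be arbitrarily weak. Some such assumption is needed: with no hint, no bias and an even $\phi_2$, the inputs $\pm\mathbf Z_0$ cannot be distinguished. Since the network is Lipschitz, (5) also gives estimates of the hidden layers with error of the same order.

If computation is unrestricted, neither an accurate hint nor a special spectrum is needed.

**Corollary 1.** *Let $\beta_0<\beta^*$, $\mathbb ES_1^{-2}<\infty$, $v=1$ and $\epsilon\in(0,1)$. Given the first $\lceil\epsilon n_0\rceil$ rows of $\mathbf Z_0$, for each $\sigma\in(0,1]$ there is an estimator with $n_0^{-1}\|\widehat{\mathbf Z}-\mathbf Z_0\|^2\le C_\epsilon\sigma^2$ with probability tending to one.*

So, under an arbitrarily small perturbation of this kind, $\beta^*$ is the information-theoretic threshold for every such spectrum. Appendix A establishes the SE that we need. Appendices B, C and D prove the three statements.

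## V. A Deep Example

For $d=1$, every chain with $U_1\ne0$ drops from $\mathbb R$ to $0$ somewhere. Hence

$$
\beta^*=\min_{\ell\ge2}\ \beta_{\ell-1}\,\mathbb P(J_\ell\neq0),
$$

and a single layer decides the threshold. This fails for $d=2$.

Take $\beta_\ell=1$ for $\ell\ge1$, $\tau=1$, no biases, and orthogonal $\mathbf W_3,\mathbf W_5,\dots$. Use $m=L/2-1\geq1$ hidden activations of the additive coupling type [14], and observe the second column:

$$
\phi_\ell(z)=\big(z_1,\ z_2+\max(z_1-\vartheta,0)\big),\qquad\phi_L(z)=z_2 .
$$

Everything between $\mathbf Z_1$ and $\mathbf Z_{L-1}$ is invertible, and there are $N$ outputs for $2\beta_0N$ unknowns. Counting ranks layer by layer therefore suggests the threshold $1/2$.

**Proposition 1.** *With $p=\mathbb P(\mathcal N(0,1)>\vartheta)$, this network has $\beta^*=\min\{\tfrac12,\ m\min(p,1-p)\}$.*

*Proof.* A chain of total cost at least 1 has ratio at least $1/2$ in (2), with equality for $U_1=\dots=U_{L-1}=\mathbb R^2$.

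Now take a chain of cost below 1. Hidden Jacobians are invertible, so the dimension never drops before the output. Also $U_{L-1}$ lies in the horizontal axis. Thus $U_1,\dots,U_{L-1}$ are lines. The line cannot change at a linear layer. None of the lines is vertical, since every hidden Jacobian fixes the vertical line and leaving it would cost 1.

The first coordinate is standard Gaussian in every layer. So each hidden activation raises the slope of a line by one with probability $p$, and otherwise preserves it. Its cost is at least $\min(p,1-p)$, with equality when the chain follows the likelier outcome. ∎

The threshold can thus be arbitrarily small, and it grows linearly with depth until it reaches $1/2$. If $m(1-p)<1/2$, the optimal lines have slopes $-m,\dots,0$, while chains of coordinate subspaces give only the bound $1/2$. Testing subsets of columns is therefore not enough either.

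## Conclusions

For Gaussian inputs, the subspace cut (2) limits every estimator, and ML-Mat-VAMP reaches it once symmetry is broken and the first-layer spectrum is chosen well. We do not claim that the algorithm reaches it from a weak hint for a fixed spectrum, such as that of i.i.d. weights. The boundary case $\beta_0=\beta^*$, sparse input priors and noise in hidden layers are not treated.

## Appendix A. State Evolution

We prove the required SE directly, for two reasons. First, the theorems of [1] assume Lipschitz denoisers, and the means of (3) need not be Lipschitz. Second, the backward step needs orthogonality to the true signal, which is not among the hypotheses of [1, Theorem 2]. (The update $f_L^-=p^0_{L-1}$ satisfies those hypotheses, yet it returns the signal itself as supposedly independent noise.) For MMSE updates this orthogonality does hold.

### A.1 The row model

Given $\Gamma^+\succeq T_{\ell-1}^{-1}$ and $\Gamma^-\succeq0$, take independent

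$$
r\sim\mathcal N\big(0,T_{\ell-1}-(\Gamma^+)^{-1}\big),\qquad x-r\sim\mathcal N\big(0,(\Gamma^+)^{-1}\big),\qquad g\sim\mathcal N(0,\Gamma^-),
$$

and independent local variables $s,b,\xi$ where they apply. Put $z=\psi(x)$ and $h=\Gamma^-z+g$. In a linear layer, $s$ has its limiting law over input rows for backward updates, and over output rows for forward updates. The observed variables are $r,h,s,b$, and (3) is the exact posterior.

Let $M^\pm_\ell(\Gamma^+,\Gamma^-)$ be the expected posterior covariances, with $M_\ell^+$ used only for $\ell<L$. They are positive definite by Assumptions 1 and 2, because the posterior of $x$ has a positive density. The SE is the precision recursion (4) with these matrices.

**Lemma 1.** *Write $P=(M^+)^{-1}-\Gamma^-$, $Q=(M^-)^{-1}-\Gamma^+$ and $g^{\rm o}=h^{\rm o}-Qx$.*

*(a) We have $P\succeq T_\ell^{-1}$, $r^{\rm o}\perp g$ and $z-r^{\rm o}\perp r^{\rm o}$. The second moment of $z-r^{\rm o}$ is $P^{-1}$.*

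*(b) We have $g^{\rm o}\perp(x,r)$. The second moment of $g^{\rm o}$ is $Q$.*

*(c) $P$ and $Q$ are nondecreasing in $(\Gamma^+,\Gamma^-)$ in the semidefinite order.*

*Proof.* Comparison with the best linear estimator gives $M^+\preceq(T_\ell^{-1}+\Gamma^-)^{-1}$, so $P\succeq T_\ell^{-1}$. From (4),

$$
P(z-r^{\rm o})=(M^+)^{-1}(z-\hat z)+g,\qquad g^{\rm o}=(M^-)^{-1}(\hat x-x)+\Gamma^+(x-r).\tag{6}
$$

Posterior errors are orthogonal to all functions of the observations. In particular, $\mathbb E(z-\hat z)g^{\mathsf T}=-M^+\Gamma^-$ and $\mathbb E(\hat x-x)x^{\mathsf T}=-M^-$. Substitution in (6) gives $r^{\rm o}\perp g$, $g^{\rm o}\perp(x,r)$ and both second moments. It also shows that $z-r^{\rm o}$ is orthogonal to every function of the observations that is orthogonal to $g$, including $r^{\rm o}$.

For (c), mark a model with larger precisions by primes. Couple the models so that $r$, $r'-r$ and $x-r'$ are independent, and $g'=g+g''$ with $g''$ independent. Observing $(r,h)$ in addition to $(r',h')$ does not change the primed posterior.

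Since $r^{\rm o}\perp g'$, we get $z-r'^{\rm o}\perp r'^{\rm o}-r^{\rm o}$, and therefore $P^{-1}\succeq P'^{-1}$. Gaussian regression of $r'$ on $(x,r)$ gives $g^{\rm o}\perp r'$. Then (6) yields

$$
\mathbb E\,g^{\rm o}(g'^{\rm o})^{\mathsf T}=\mathbb E\big[(h^{\rm o}-Qx)(\hat x'-x)^{\mathsf T}\big](M'^-)^{-1}=Q.
$$

Thus $Q'-Q$ is the second moment of $g'^{\rm o}-g^{\rm o}$. ∎

Since the backward precisions start at zero, all SE precisions are nondecreasing in $k$.

### A.2 Validity of the SE

**Lemma 2.** *For fixed $k$ and $\sigma>0$, the precisions of the algorithm converge in probability to their SE values, and*

$$
n_0^{-1}\|\widehat{\mathbf Z}^k-\mathbf Z_0\|^2\to\mathbb E\operatorname{tr}\big(v^{-1}I+S_1^2\Gamma^-_{k,1}\big)^{-1}.\tag{7}
$$

*Proof.* We use the standard Haar conditioning lemma [3], [15], in the following form. Suppose that the adaptive products with a Haar matrix $\mathbf V$ or its transpose have so far revealed $\mathbf V\mathbf A=\mathbf A'$. Let the vector $\mathbf q$ and the matrix $\mathbf E$ be determined by the past. All these matrices other than $\mathbf V$ have a fixed number of columns. Suppose that the rows of $(\mathbf A,\mathbf q)$ and $(\mathbf A',\mathbf E)$ converge to $(A,q)$ and $(A',E)$, with $\mathbb EAA^{\mathsf T}\succ0$. Let $w^{\mathsf T}A$ be the $L^2$ projection of $q$ on $A$. Then the rows of $(\mathbf A',\mathbf E,\mathbf V\mathbf q)$ converge to $(A',E,w^{\mathsf T}A'+\zeta)$, where $\zeta$ is an independent centered Gaussian of variance $\mathbb E(q-w^{\mathsf T}A)^2$.

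*Regularity.* Put $\varrho=1+|r|^2+|h|^2+|b|^2$. The negative of the exponent in (3) lies between $c|x|^2-C\varrho$ and $C(|x|^2+\varrho)$. This holds uniformly for precisions near their SE values, with constants that may here depend on $k$ and $\sigma$. Jensen's inequality applied to $e^{c|x|^2/2}$ bounds the second moment of the belief by $C\varrho$. So the means in (3) are continuous with linear growth, and the covariances are continuous with quadratic growth. The row updates therefore preserve convergence of rows, and the averaged covariances converge.

*An ideal recursion.* Run (4) with the SE precisions, multiplying one column at a time and starting with the columns of the true signal. In a backward step multiply $g^{\rm o}$, since the image of $Qx$ is already known. If the limit of a column is a linear combination of the limits of recorded columns, do not query $\mathbf V_\ell$. Use the same combination of the recorded images instead. This causes an error $o(\sqrt N)$ and keeps the recorded second moments nonsingular.

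We claim that, in each layer, three groups of limiting variables are independent:

- the local variables, including an indicator of the rows present on both sides of a linear layer;
- $x$ and all received $r$, which are jointly centered Gaussian;
- all received noises $g=h-\Gamma^-z$, which are jointly centered Gaussian.

We also claim that the current messages follow the row model. We argue by induction over the multiplications.

The output $z$ is independent of the third group. Each $r^{\rm o}$ depends on that group through one $g$, to which it is orthogonal by Lemma 1(a). By Gaussian regression it is orthogonal to the whole group. A new forward column therefore projects only on earlier forward columns. By the conditioning lemma, its image is a combination of the next layer's second group plus an independent Gaussian.

Likewise, Lemma 1(b) makes each $g^{\rm o}$ orthogonal to the whole second group. Its image is a combination of the previous layer's third group plus an independent Gaussian. Orthogonal matrices preserve second moments, so Lemma 1 supplies the covariances of the row model. This proves both claims, and (7) for the ideal recursion.

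*The actual recursion.* Suppose that the actual and ideal iterates so far differ by $o(\sqrt N)$ and that the precisions converge. Then their rows converge jointly to two equal limits. By regularity, the next precision converges and the next row update differs by $o(\sqrt N)$. Orthogonal multiplication preserves this bound. Induction completes the proof. ∎

## Appendix B. Proof of Theorem 1

Choose a chain with

$$
\kappa:=(1-\epsilon)\beta_0\dim U_1-\sum_{\ell=2}^Lc_\ell(U)>0,
$$

where $\epsilon=0$ if no rows are revealed. Give the labels to the estimator. Let $\mathcal H$ be the space of $n_0\times d$ matrices that vanish on the revealed rows. Let $F$ be the map $\mathbf Z_0\mapsto\mathbf Z_L$, and $DF$ its derivative along $\mathcal H$. The Lipschitz constant of $F$ is bounded in $N$.

### B.1 The kernel of the Jacobian

For odd $\ell$ we have $\mathbf Z_\ell=\mathbf V_\ell\mathbf q$, where $\mathbf q$ is independent of $\mathbf V_\ell$ and $\mathbf q^{\mathsf T}\mathbf q/n_\ell\to T_\ell\succ0$. Given $\mathbf q$, a row of $\mathbf Z_\ell$ is distributed as $(\mathbf q^{\mathsf T}\mathbf q)^{1/2}$ times the first $d$ coordinates of a uniform unit vector. By Scheffé's lemma, its law converges to $\mathcal N(0,T_\ell)$ in total variation. So expectations of bounded measurable functions of a row converge.

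When $\mathbf q$ has rank $d$, every row has a density. Hence, with probability tending to one, all activations are differentiable at all rows and the chain rule applies. The exceptional event contributes $o(N)$ to the expectations below.

Consider perturbations in $\mathcal H$ whose rows lie in $U_1$. After multiplication by $\mathbf W_1$ their rows still lie in $U_1$. Suppose the perturbation entering layer $\ell$ has rows in $U_{\ell-1}$. Requiring the outgoing rows to lie in $U_\ell$ imposes at most

$$
\sum_{i\le n_{\ell-1}}\dim\big[(J_{\ell,i}U_{\ell-1}+U_\ell)/U_\ell\big]
$$

linear conditions, where $J_{\ell,i}$ is the Jacobian in row $i$. For linear layers we count in the singular bases, since left multiplication by an orthogonal matrix does not change the span of the rows. As $U_L=0$, a perturbation that meets all the conditions lies in the kernel. Therefore

$$
\mathbb E\dim\ker DF(\mathbf Z_0)\ge\kappa N-o(N).\tag{8}
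$$

### B.2 Parts (a) and (b)

Fix $0<\eta^2\le v$. Write $\mathbf Z_0=\widetilde{\mathbf Z}+\eta\mathbf G$, where $\mathbf G$ is standard Gaussian in $\mathcal H$ and independent of $(\widetilde{\mathbf Z},\boldsymbol\mu)$. Let $\mathbf Z'=\widetilde{\mathbf Z}+\eta\mathbf G'$ with an independent copy $\mathbf G'$. Reveal $\widetilde{\mathbf Z}$ and $\mathbf Z'$ as well, and let $\Pi$ project on $\ker DF(\mathbf Z')$.

We apply the van Trees argument [16] on this known subspace. The score is $\mathcal S=-\mathbf G/\eta+DF(\mathbf Z_0)^{\mathsf T}\boldsymbol\Xi/\sigma$. For any square-integrable estimator, integration by parts gives

$$
\mathbb E\langle\widehat{\mathbf Z}-\mathbf Z_0,\Pi\mathcal S\rangle=\mathbb E\operatorname{tr}\Pi .
$$

Since $DF(\mathbf Z')\Pi=0$,

$$
\mathbb E\|\Pi\mathcal S\|^2\le dn_0\,\eta^{-2}+\sigma^{-2}\,\mathbb E\|DF(\mathbf Z_0)-DF(\mathbf Z')\|^2 .
$$

Put $\omega(\eta)=\limsup_NN^{-1}\mathbb E\|DF(\mathbf Z_0)-DF(\mathbf Z')\|^2$. Cauchy–Schwarz and (8), applied to $\mathbf Z'$, give

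$$
\operatorname{mmse}(\sigma)\ge\frac{\kappa^2/\beta_0}{d\beta_0\,\eta^{-2}+\omega(\eta)\,\sigma^{-2}} .\tag{9}
$$

To bound $\omega$, telescope the product of layer Jacobians. The squared difference is at most $C\sum_{\ell\text{ even}}\sum_i\|J_{\ell,i}-J'_{\ell,i}\|^2$. The two forward passes have the same law, and their expected squared distance in each layer is at most $C\eta^2N$. So for any bounded Lipschitz approximations $\widetilde J_\ell$ of the Jacobian functions,

$$
\omega(\eta)\le C\sum_{\ell\text{ even}}\Big(\mathbb E\|J_\ell-\widetilde J_\ell\|^2+\operatorname{Lip}(\widetilde J_\ell)^2\eta^2\Big).
$$

Such functions are dense in Gaussian $L^2$, so $\omega(\eta)\to0$ as $\eta\to0$. Divide (9) by $\sigma^2$, let $\sigma\to0$, and then let $\eta\to0$. This proves (a). In case (b) we have $\omega(\eta)\le C\eta^2$, and we take $\eta^2=v\sigma$.

### B.3 Part (c)

Condition on the weights, biases, labels, hint and revealed rows. A *pattern* $\pi$ assigns an affine piece to each row of each activation. There are at most $e^{CN}$ patterns, and each defines an affine map $F_\pi$ that agrees with $F$ wherever $\pi$ is the true pattern.

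Let $p=\lceil\kappa N/2\rceil$. Call $\pi$ *deficient* if $\dim\ker DF_\pi\ge p$. By (8) and the bound $\dim\ker DF\le dn_0$, the true pattern is deficient with probability at least $c$ for large $N$.

Fix an estimator and a deficient $\pi$. The component of $\mathbf Z_0$ in a $p$-dimensional subspace of $\ker DF_\pi$ is Gaussian with covariance $vI$, and is independent of $F_\pi(\mathbf Z_0)$. Bounding its density by its maximum gives

$$
\mathbb P\big(\|\widehat{\mathbf Z}(F_\pi(\mathbf Z_0))-\mathbf Z_0\|^2\le\delta N\big)\le\Big(\frac{e\delta N}{vp}\Big)^{p/2}.
$$

For a small constant $\delta$, the sum over all deficient patterns tends to zero. So the squared error exceeds $\delta N$ with probability at least $c-o(1)$. ∎

## Appendix C. Proof of Theorem 2

We linearize the SE at high precision, show that the linearized SE expands along some ray, and then show that the algorithm reaches this ray.

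### C.1 The linearized SE

For $\Gamma^+\succ0$ and $\Gamma^-\succeq0$, set

$$
\Sigma_\ell=(\Gamma^++J_\ell^{\mathsf T}\Gamma^-J_\ell)^{-1},\qquad
\overline M^-_\ell=\mathbb E\,\Sigma_\ell,\qquad
\overline M^+_\ell=\frac{\beta_{\ell-1}}{\beta_\ell}\,\mathbb E\,J_\ell\Sigma_\ell J_\ell^{\mathsf T}.\tag{10}
$$

The *linearized SE* is (4) with these matrices. For odd $\ell$ they equal $M^\pm_\ell$. For even $\ell$ they come from the row model $z=J_\ell x$, with $J_\ell$ observed and independent of $x$, and with any sufficiently large input covariance. Assumption 2 gives $\overline M^+_\ell\succ0$ for even $\ell<L$. The proof of Lemma 1 applies to this model, so the linearized updates are monotone and keep $\Gamma^+\succ0$ and $\Gamma^-\succeq0$.

**Lemma 3.** *Let $\Gamma_t^\pm\succeq0$ and $\Gamma_t^\pm/t\to\Gamma^\pm$ as $t\to\infty$. Assume $\Gamma^+\succ0$, and also $\Gamma^-\succ0$ if $\ell=L$. Then $tM^\pm_\ell(\Gamma^+_t,\Gamma^-_t)\to\overline M^\pm_\ell(\Gamma^+,\Gamma^-)$.*

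*Proof.* For odd $\ell$ this is dominated convergence. Let $\ell$ be even, and write $x=r+w/\sqrt t$. Fix an $r$ at which every branch $\phi_\ell(\cdot,\xi)$ is differentiable and branches with equal values have equal Jacobians. Almost every $r$ qualifies, because a Lipschitz function has zero derivative almost everywhere on its zero set.

Fix also the true label $\xi_0$ and the standard Gaussians that generate the true value $w_0$ and the noise $g=(\Gamma_t^-)^{1/2}\zeta$. The posterior weight of $(w,\xi)$ is

$$
p(\xi)\exp\Big(-\tfrac1{2t}w^{\mathsf T}\Gamma_t^+w-\tfrac12\Big|\zeta+(\Gamma^-_t)^{1/2}\big[\phi_\ell(r+\tfrac{w_0}{\sqrt t},\xi_0)-\phi_\ell(r+\tfrac w{\sqrt t},\xi)\big]\Big|^2\Big).
$$

It is bounded by $e^{-c|w|^2}$. If $\phi_\ell(r,\xi)\ne\phi_\ell(r,\xi_0)$, it tends to zero. Otherwise it tends to $p(\xi)$ times a common Gaussian weight with precision $\Gamma^++J^{\mathsf T}\Gamma^-J$, where $J$ is the Jacobian at $(r,\xi_0)$.

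By dominated convergence, the posterior covariances of $\sqrt t\,x$ and, for $\ell<L$, of $\sqrt t\,z$ tend to $\Sigma_\ell$ and $J\Sigma_\ell J^{\mathsf T}$. Given $r$, their second moments are at most $C\,\mathbb E|w|^4$, which is bounded uniformly in $r$ and large $t$. So their expectations given $r$ converge boundedly. Finally, the law of $r$ tends to $\mathcal N(0,T_{\ell-1})$ in total variation. ∎

### C.2 An expanding ray

Hold $\Gamma_1^+=P$ and $\Gamma_L^-=\gamma I$ fixed, and run $K$ iterations of the SE on layers $2,\dots,L$ from zero backward precisions. Let $R_K(P,\gamma)$ be the resulting $\Gamma^-_{K,1}$. Let $\overline R_K(P,\gamma)$ be its linearized counterpart.

Taking $U_2=\dots=U_L=0$ in (2) shows that $\beta^*\le\beta_1$. Hence $\theta:=\beta_1/\beta_0-1>0$.

**Lemma 4.** *There exist $P\succ0$, $\gamma>0$ and $K$ such that $\theta\,\overline R_K(P,\gamma)\succ P$.*

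*Proof.* Choose $\beta'\in(\beta_0,\beta^*)$ and let $\theta'=\beta_1/\beta'-1\in(0,\theta)$. Run the linearized SE on layers $2,\dots,L$ from zero, with the boundary rules

$$
\Gamma^+_{k,1}=I+\theta'\Gamma^-_{k,1},\qquad\Gamma^-_{k+1,L}=(k+1)I.\tag{11}
$$

All precisions are nondecreasing in $k$. We show that $\Gamma^+_{k,1}$ diverges in every direction.

*Monotone limits.* For a nondecreasing sequence $A_k\succeq0$, let $D(A)$ be the subspace on which the quadratic forms stay bounded, and let $A$ be their limit there. If $A_0\succ0$, then $A_k^{-1}$ decreases to a matrix $A^{-1}$ that has range $D(A)$ and inverts $A$ on it. This follows by passing to the limit in $w^{\mathsf T}A_k^{-1}w=\max_u(2w^{\mathsf T}u-u^{\mathsf T}A_ku)$, whose maximizers are bounded. For $M\succeq0$ with range in $D(A)$, the trace $\operatorname{tr}(AM)$ is finite, and $\operatorname{tr}(AA^{-1})=\dim D(A)$.

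*The limiting chain.* In this sense, let $\Gamma^\pm_\ell$ be the limits of the precisions. For $1\le\ell<L$, put

$$
M_\ell=(\Gamma^+_\ell+\Gamma^-_\ell)^{-1},\qquad U_\ell=\operatorname{range}M_\ell=D(\Gamma^+_\ell)\cap D(\Gamma^-_\ell).
$$

Put $M_L=0$ and $U_L=D(\Gamma_L^-)=0$. For $2\le\ell\le L$, let $\Sigma_\ell=(\Gamma^+_{\ell-1}+J_\ell^{\mathsf T}\Gamma^-_\ell J_\ell)^{-1}$. Dominated convergence in (4) and (10) gives

$$
M_{\ell-1}=\mathbb E\,\Sigma_\ell,\qquad\beta_\ell M_\ell=\beta_{\ell-1}\,\mathbb E\,J_\ell\Sigma_\ell J_\ell^{\mathsf T}.\tag{12}
$$

For $\ell=L$, both sides of the second equation vanish.

The range of $\Sigma_\ell$ is $D(\Gamma^+_{\ell-1})\cap J_\ell^{-1}D(\Gamma^-_\ell)$, where $J_\ell^{-1}$ denotes the preimage. This contains $U_{\ell-1}\cap J_\ell^{-1}U_\ell$. Conversely, the range of a random positive semidefinite matrix lies almost surely in the range of its mean. So (12) gives the reverse inclusion, and

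$$
\operatorname{range}\Sigma_\ell=U_{\ell-1}\cap J_\ell^{-1}U_\ell\quad\text{almost surely}.
$$

Consequently,

$$
\operatorname{tr}(\Gamma^+_{\ell-1}\Sigma_\ell)+\operatorname{tr}(\Gamma^-_\ell J_\ell\Sigma_\ell J_\ell^{\mathsf T})
=\dim U_{\ell-1}-\dim\frac{J_\ell U_{\ell-1}+U_\ell}{U_\ell}.\tag{13}
$$

*The flow identity.* Define $f_\ell=\beta_\ell\operatorname{tr}(\Gamma^-_\ell M_\ell)$, so that $f_L=0$. The definition of $M_\ell$ gives

$$
\beta_\ell\operatorname{tr}(\Gamma^+_\ell M_\ell)=\beta_\ell\dim U_\ell-f_\ell\qquad(\ell<L).\tag{14}
$$

Multiply (13) by $\beta_{\ell-1}$, take expectations, and use (12) and (14). The result is

$$
f_{\ell-1}-f_\ell=c_\ell(U),\qquad\text{hence}\qquad f_1=\sum_{\ell=2}^Lc_\ell(U).
$$

On the other hand, (11) and (14) give $\theta'f_1\le\beta_1\dim U_1-f_1$, that is, $f_1\le\beta'\dim U_1$. Since $\beta'<\beta^*$, definition (2) forces $U_1=0$.

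By (11), $D(\Gamma_1^+)=D(\Gamma_1^-)=U_1$. So the least eigenvalue of $\Gamma^+_{K,1}$ tends to infinity. Take $P=\Gamma^+_{K,1}$ and $\gamma=K$. For large $K$, monotonicity gives

$$
\theta\,\overline R_K(P,\gamma)\succeq\theta\,\Gamma^-_{K,1}=\frac{\theta}{\theta'}(P-I)\succ P.\qquad∎
$$

### C.3 Geometric convergence and part (a)

Finitely many applications of Lemma 3 give $t^{-1}R_K(tP,t\gamma)\to\overline R_K(P,\gamma)$. So there are $\lambda>1$ and $t_0>0$ such that

$$
\theta R_K(tP,t\gamma)\succeq\lambda tP\qquad(t\ge t_0).\tag{15}
$$

None of these constants depends on $\sigma$, on $v$, or on the law of $S_1$ at fixed energy.

Now return to the actual SE. In layer 1, $M_1^+$ is a function of $\Gamma_1^-$. On an eigenvector with eigenvalue $a$ it has the value

$$
\frac{\beta_0}{\beta_1}\,\mathbb E\frac{S_1^2}{v^{-1}+aS_1^2}\le\frac{\beta_0}{\beta_1a}.\tag{16}
$$

Hence $\Gamma^+_{k,1}\succeq\theta\Gamma^-_{k,1}$ for all $k$.

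Let $t_\sigma=1/(\gamma\sigma^2)$, and suppose that $\Gamma^+_{k,1}\succeq tP$ with $t_0\le t\le t_\sigma$. This bound persists in later iterations. Monotonicity and (15) then give

$$
\Gamma^+_{k+K,1}\succeq\theta\Gamma^-_{k+K,1}\succeq\theta R_K(tP,t\gamma)\succeq\lambda tP .
$$

It therefore suffices to show that

$$
\Gamma^+_{1,1}\succeq t_0P.\tag{17}
$$

Indeed, if $t_\sigma\ge t_0$, then (17) gives $\theta\Gamma^-_{1+jK,1}\succeq\min(\lambda^jt_0,t_\sigma)P$ for all $j\geq1$. The error (7) is at most $\min\{d,\ \mathbb ES_1^{-2}\operatorname{tr}(\Gamma^-_{k,1})^{-1}\}$, and (5) follows. If $t_\sigma<t_0$, then $\sigma$ is bounded below and the bound $d$ suffices.

We have $\Gamma^+_{1,1}\succeq\Gamma^+_{0,1}=(v\tau)^{-1}I$. So (17) holds for small $v$, which proves (a).

### C.4 Part (b)

We first show that $\Gamma^-_{1,1}\succ0$.

*Forward pass.* In iteration 0 the backward messages vanish, so $r^{\rm o}=\hat z$. In layer 1 this has second moment $(1-v)\tau I+\Omega_1\succ0$. Linear layers preserve nonsingularity. So do hidden activations: there $\hat z$ is a Gaussian smoothing of $\phi_\ell$, evaluated at a nondegenerate Gaussian $r$. Gaussian smoothing is injective, so $u^{\mathsf T}\hat z=0$ almost surely would force $u^{\mathsf T}\phi_\ell\equiv0$. Thus $r$ is nondegenerate in every layer $\ell\ge2$.

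*Backward pass.* Put $U_\ell=\ker\Gamma^-_{1,\ell}$, so that $U_L=0$. Take $u\in U_{\ell-1}$. In the row model of layer $\ell$, this means $M^-\Gamma^+u=u$, and therefore

$$
\mathbb E\big(u^{\mathsf T}\Gamma^+(\hat x-r)\big)^2=u^{\mathsf T}\Gamma^+\big((\Gamma^+)^{-1}-M^-\big)\Gamma^+u=0 .
$$

Now $\Gamma^+(\hat x-r)=\nabla_r\log p(h\mid r)$, where the density is taken on the range of $\Gamma^-$ and we condition on $s,b$. Since $r$ has full support, the law of $h$ given $r$ is invariant under $r\mapsto r+tu$.

Take characteristic functions and use injectivity of Gaussian smoothing again. It follows that, for every $x$, the law over $\xi$ of $\Gamma^-\psi(x+tu,\xi)$ does not depend on $t$. This law has finite support and each branch is continuous in $t$, so each branch is constant. Hence $J_\ell u\in U_\ell$ almost surely.

The chain of kernels thus has zero cost. Since $\beta^*>0$, we get $U_1=0$. So $\Gamma^-_{1,1}\succeq aI$ for some $a>0$. By monotonicity, the value of $a$ obtained at $\sigma=1$ works for all $\sigma\le1$. It depends on $S_1$ only through $\tau$, because $\Gamma^+_{0,1}=(v\tau)^{-1}I$.

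*Choice of spectrum.* Let $S_1^2=\delta$ with probability $1-\delta$, and choose its other value so that the energy is $\tau$. The left side of (16) is then at most $\delta+\delta/a$. By Lemma 1(c),

$$
\Gamma^+_{1,1}\succeq\big((\delta+\delta/a)^{-1}-a\big)I .
$$

For small $\delta$ this gives (17). ∎

## Appendix D. Proof of Corollary 1

Take $v_0$ from Theorem 2(a), and take $k$ with $e^{-ck}\le\sigma^2$. For a hint with parameter $v_0$,

$$
\frac{p(\boldsymbol\mu\mid\mathbf Z_0)}{p(\boldsymbol\mu)}=\frac{p(\mathbf Z_0\mid\boldsymbol\mu)}{p(\mathbf Z_0)}\le v_0^{-dn_0/2}e^{\|\mathbf Z_0\|^2/2}\le e^{C_1N}
$$

with probability tending to one, where $C_1$ does not depend on $\sigma$.

Draw $\lceil Ne^{C_1N}\rceil$ independent guesses from $p(\boldsymbol\mu)$, and run $k$ iterations with each guess as the hint. A run that becomes undefined returns zero. Rejection sampling, used only in the analysis, selects with probability tending to one a guess that has the law of a true hint. By Theorem 2(a), some candidate on the list therefore has squared error at most $C\sigma^2n_0$, with probability tending to one.

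Apart from the final multiplication by $\mathbf V_0^{\mathsf T}$, each run depends on $\mathbf V_0$ only through $\mathbf V_0\mathbf Z_0$ and $\mathbf V_0\boldsymbol\mu$. These are independent of $\mathbf V_0$. So every nonzero column of every candidate's error has a uniformly random direction.

Let $p=\lceil\epsilon n_0\rceil$ and $\delta<\epsilon$. The first $p$ coordinates of a uniform unit vector in $\mathbb R^{n_0}$ have squared norm at most $\delta$ with probability at most $(e\delta/\epsilon)^{p/2}$ [17, Lemma 2.2]. Choose $\delta$ small in terms of $\epsilon$ and $C_1$, and take a union bound. With probability tending to one, every candidate has at least a fraction $\delta$ of its squared error on the revealed rows. The candidate that fits those rows best then has squared error at most $C\sigma^2n_0/\delta$. ∎
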